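# Who Gets the Coin? Where Optimal Fair Classifiers Randomize

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized Fair Bayes Optimal Classifier (BOC) is nearly deterministic: under $m$ linear fairness constraints, it tosses a coin on at most $m$ points. We ask which points these are. For Demographic Parity with disjoint groups and a uniformly random misclassification cost, we answer exactly on every generic finite distribution. If two groups have the same range of scores, a 10% minority receives the coin 90% of the time.

Our main result covers overlapping groups, attribute-blind classifiers, and any finite list of rate constraints. An adversary may discretize and corrupt a regular population arbitrarily within distance $\epsilon$, after which the costs are perturbed at scale $\sigma$. We prove that the randomized points follow a determinantal law up to error $O(\epsilon/\sigma+\sigma)$, and that the term $\epsilon/\sigma$ is necessary. The proof is a volume computation and assumes no independence in the data. We also determine when the coins can be moved to other groups at little cost in accuracy.

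## 1. Introduction

Exact group fairness usually requires randomization. Agarwal & Deshpande (2022) characterized the randomized Fair BOC. Anonymous (n.d.) showed that its accuracy is robust to adversarial distribution shift, while that of the deterministic Fair BOC is not. Deciding a loan or an admission by lottery is objectionable, however (Creel & Hellman, 2021). Anonymous (n.d.) answers this objection with a count: for two groups, only one point is randomized.

The count does not say who bears the lottery. A point may be a single applicant or an entire score band. If it keeps falling in the same group, then the classifier equalizes acceptance rates while leaving that group with most of the arbitrariness. One might expect its location to be an accident of how the masses add up. We show that it obeys a simple law, which survives adversarial shift and places the coins mostly in small groups.

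### 1.1. Overview of Our Results

We call a point with a randomized decision a *coin*.

- Theorem 1 (Section 3.1) is an exact formula for Demographic Parity with disjoint groups. Over a uniformly random cost, the probability that a group is the one spared a coin equals its mass times its range of scores.

The main result concerns arbitrary rate constraints.

- Theorem 2 (Section 3.2) shows that the coin counts $N_1,\dots,N_J$ in any fixed regions of the population satisfy
$$\mathbb E\prod_j g_j^{N_j}\approx\frac{\det\sum_j g_jM_j}{\det\sum_j M_j}.$$
Here $M_j$ describes region $j$ at the decision boundary. The error bound is uniform over the adversary's generic choices, including the number of points. Claim 2 (Appendix A) shows that its dependence on $\epsilon$ is tight.

- Corollary 1 (Section 3.3) specializes this to Demographic Parity, Equal Opportunity and Predictive Equality. Suppose that scores are independent of the protected attributes. In the limit, a protected group of mass $p$ escapes all coins with probability at most $p$. The number of coins per unit mass equals the squared Mahalanobis distance of a person's attributes from the population mean. Corollary 2 treats blind classifiers.

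We then ask whether the disparity can be removed.

- Theorem 3 (Appendix B) moves the coins at an accuracy cost of $O(\epsilon^2)$. For two groups this equalizes exposure with a single coin. Claim 4 shows that for three groups, equal exposure can require arbitrarily many coins.

### 1.2. Geometric Intuition Behind Our Results

The Fair BOC compares each score with a threshold set by Lagrange multipliers, and the coins lie exactly on the threshold. When costs change slightly, the multipliers must move so as to keep the coins there. Their derivative therefore records where the coins are.

From the multipliers we build an injective, piecewise affine map whose Jacobian determinant is exactly $\prod_jg_j^{N_j}$. This Jacobian fluctuates wildly, and at any one cost the adversary controls it. But its integral is the volume of the image, which depends only on the values of the map. Those values are robust to distribution shift, so the law of the coins is robust too.

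## 2. Problem Formulation

Let $\mathcal P$ be a distribution of features $X$, a protected attribute $Z$, and a label $Y\in\{0,1\}$. A *point* $q$ is what the classifier sees: $(x,z)$, or only $x$ if the classifier is blind. A classifier accepts $q$ with probability $f(q)\in[0,1]$. The *score* is $\mathcal S(q)=\Pr[Y=1\mid q]$. With $u=2\mathcal S-1$, the accuracy of $f$ is $\mathbb E[uf]$ plus a constant.

**Definition 1 (Rate Constraints).** Fix events $E_i^+,E_i^-$ of positive probability, for $i=1,\dots,m$. A classifier is *fair* if, for each $i$, it has the same acceptance rate $t_i$ conditional on $E_i^+$ and on $E_i^-$. Writing $e_i^\pm(q)=\Pr[E_i^\pm\mid q]$, this says $\mathbb E[af]=0$, where
$$a(q)=\left(\frac{e_i^+(q)}{\mathcal P(E_i^+)}-\frac{e_i^-(q)}{\mathcal P(E_i^-)}\right)_{i\le m}\in\mathbb R^m .$$

Demographic Parity (DP) takes the events to be groups. Equal Opportunity (EO) and Predictive Equality (PE) intersect the groups with $\{Y=1\}$ and $\{Y=0\}$, respectively (Hardt et al., 2016).

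We partition the points into *regions* $1,\dots,J$, such as the demographic categories to be audited, and write $1_j$ for the indicator of region $j$. The *profile* of $q$ is the vector of $\mathcal S(q)$ and all $e_i^\pm(q)$. Points with the same region and profile are merged.

**Definition 2 ($\epsilon$-Shift).** For $\epsilon>0$, a distribution $\mathcal P'$ is an *$\epsilon$-shift* of $\mathcal P$ if one can couple $q\sim\mathcal P$ with $q'\sim\mathcal P'$ so that, with probability at least $1-\epsilon$, their regions agree and their profiles differ by at most $\epsilon$ in every coordinate.

Thus the adversary may replace an $\epsilon$ fraction of the population and round everyone else's profile. Primes mark quantities computed under $\mathcal P'$. In particular, fairness on $\mathcal P'$ means $\mathbb E'[a'f]=0$ exactly.

### 2.1. The Fair BOC and Its Coins

On a finitely supported distribution, the fair classifiers form a polytope. The *Fair BOC* is an optimal vertex, with ties broken by a fixed order. Its *coins* are the points with $0<f(q)<1$. At a vertex, the vectors $a(q)$ of the coins are linearly independent, so there are at most $m$ coins. Arithmetic coincidences among the masses can make the number smaller.

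**Definition 3 (Generic Distribution).** A finitely supported distribution is *generic* if the following holds for every fair $f$. If all rates satisfy $t_i<1$ and $\{a(q):f(q)>0\}$ spans $\mathbb R^m$, then $\{a(q):0<f(q)<1\}$ spans $\mathbb R^m$.

For any fixed profiles, almost every choice of masses is generic (Claim 1, Appendix A).

The cost-sensitive loss $\ell_\alpha$ charges $\alpha$ for a false positive and $1-\alpha$ for a false negative. Minimizing it means maximizing $\mathbb E[(\mathcal S-\alpha)f]$.

**Example 1.** Let group $A$ have two points of mass $0.45$, with scores $1$ and $0$. Let group $D$ have points of masses $0.03$ and $0.07$, with scores $1$ and $0$. For $0<\alpha<0.9$, the DP-Fair BOC has rate $0.5$ and its coin is in $D$. For $0.9<\alpha<1$, it has rate $0.3$ and its coin is in $A$.

### 2.2. Regular Populations and Perturbed Costs

Only the population before the shift needs to be well behaved. Given $\lambda^*\in\mathbb R^m$, define the *margin* and its threshold classifier by
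$$\Delta_\theta=u-\langle a,\lambda^*+\theta\rangle,\qquad f_\theta=\mathbf 1\{\Delta_\theta>0\}.$$

**Definition 4 (Regular Population).** $\mathcal P$ is *regular* if, for some $\lambda^*$ and uniformly for $\theta$ near $0$:

- **(R1)** $f_0$ is fair, its rates are below $1$, and $\mathbb E[aa^\top f_0]\succ0$.
- **(R2)** $\Pr[|\Delta_\theta|\le r]=O(r)$ for $r>0$.
- **(R3)** $\mathbb E[af_\theta1_j]=\mathbb E[af_01_j]-M_j\theta+O(|\theta|^2)$, where $M_j\succeq0$ and $M=\sum_jM_j\succ0$.

Informally, $M_j$ integrates $aa^\top$ over the part of the decision boundary in region $j$. Section 3.3 gives standard settings where the conditions hold.

**Definition 5 (Determinantal Law).** Put $M_g=\sum_jg_jM_j$. The *determinantal law* $\pi_{\mathcal P}$ is the distribution of counts $(N_1,\dots,N_J)$ with generating function
$$\mathbb E\prod_jg_j^{N_j}=\frac{\det M_g}{\det M}.$$

To see that this is a probability law, write each $M_j$ as a sum of matrices $vv^\top$ and apply the Cauchy–Binet formula. The law picks $m$ of the vectors $v$ with probability proportional to their squared determinant, and counts them by region. Differentiating gives $\mathbb EN_j=\operatorname{tr}(M^{-1}M_j)$.

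**Definition 6 (Perturbed Costs).** For $s=(s_1,\dots,s_J)\in(\mathbb R^m)^J$, the *Fair BOC at $s$* on $\mathcal P'$ maximizes
$$\mathbb E'\big[(u'-\langle a',s_{j}\rangle)f\big]$$
over fair classifiers, where $j$ is the region of the point. We fix a convex body $\mathcal K\subset(\mathbb R^m)^J$ with $0$ in its interior and draw $s$ uniformly from $\sigma\mathcal K$.

The fairness constraints are not perturbed. For DP with the observed values of $Z$ as regions, the perturbation amounts to a calibration error of size $O(\sigma)$ in each region's scores. Claim 2 shows that some such randomness is needed.

Constants in $O(\cdot)$ may depend on $\mathcal P$, the constraints, the regions and $\mathcal K$. They never depend on $\mathcal P'$.

## 3. The Law of the Coins

### 3.1. An Exact Law for Disjoint Groups

Example 1 reflects an identity that needs no regularity.

**Theorem 1 (Exact Law for DP).** *Consider DP for $k$ disjoint observed groups, which also serve as regions, on a generic distribution $\mathcal P$. Let $L_z$ be the largest minus the smallest score in group $z$, and let $\alpha$ be uniform on $[0,1]$. For each $z$, with probability exactly $\mathcal P(z)L_z$, the Fair BOC for $\ell_\alpha$ has no coin in group $z$ and one coin in every other group. With the remaining probability it is constant.*

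*Proof.* List group $z$ by decreasing score, and let $Q_z(t)$ be the score at mass fraction $t$. The best classifier of rate $t$ accepts the top $t$ fraction of each group. Its objective is
$$\int_0^t(Q(r)-\alpha)\,dr,\qquad Q=\sum_z\mathcal P(z)Q_z.$$
The function $Q$ is a non-increasing step function. For all but finitely many $\alpha$, the unique optimal $t$ is $0$, $1$, or the point where $Q$ jumps across $\alpha$.

In the last case, group $z$ has no coin if $Q_z$ jumps at $t$, and has one coin otherwise. The vector $a(q)\in\mathbb R^{k-1}$ depends only on the group, so genericity forces coins in at least $k-1$ groups. Hence exactly one $Q_z$ jumps at $t$. The costs leading to $t$ form an interval whose length is $\mathcal P(z)$ times that jump. The jumps of $Q_z$ sum to $L_z$. ∎

Suppose $\mathcal P(D)=0.1$ and $L_A=L_D>0$. When there is a coin, it lies in $D$ with probability $0.9$. Per unit of mass, $D$ receives 81 times as many coins as $A$.

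### 3.2. The Determinantal Law under Adversarial Shift

Let $\mathcal P$ be regular, let $\mathcal P'$ be a generic $\epsilon$-shift of it, and let $g\in[1,2]^J$. We need two lemmas. Lemma 1 shows that the multipliers are nearly linear in the costs. Lemma 2 expresses the coin counts as a Jacobian.

A classifier on $\mathcal P'$ *follows* thresholds $(\theta_j)_{j\le J}$ if, in each region $j$, it equals $1$ where $\Delta'_{\theta_j}>0$ and $0$ where $\Delta'_{\theta_j}<0$. The margins $\Delta'$ use the same $\lambda^*$ as $\mathcal P$.

**Lemma 1 (Stability of the Multipliers).** *If $\epsilon$ and $|s|$ are sufficiently small, there is a unique $\lambda=\lambda_g(s)\in\mathbb R^m$ such that some fair classifier follows $(s_j+g_j\lambda)_j$. Uniformly in $g$,*
$$\lambda_g(s)=\lambda^0_g(s)+O(\epsilon+|s|^2),\qquad\lambda^0_g(s):=-M_g^{-1}\sum_jM_js_j .$$
*The vectors $a'(q)$ of the coins of any such classifier span $\mathbb R^m$.*

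*Proof.* **Existence.** Consider the linear program
$$\max_{f\text{ fair}}\ \mathbb E'\left[\frac{u'-\langle a',\lambda^*+s_j\rangle}{g_j}\,f\right].\tag{1}$$
It is feasible and bounded. With multiplier $\lambda$, the coefficient of $f$ in its Lagrangian is $\Delta'_{s_j+g_j\lambda}/g_j$. By duality, optimal primal–dual pairs $(f,\lambda)$ exist. They are exactly the pairs in which $f$ is fair and follows $(s_j+g_j\lambda)_j$.

**Location.** Suppose that a classifier $h$, fair or not, follows small thresholds $(\theta_j)_j$. The probabilities of the events $E_i^\pm$ change by $O(\epsilon)$ under the shift. So $a'$ is bounded, and on the good event of the coupling both $a$ and the margins change by $O(\epsilon)$. By (R2), $h(q')=f_{\theta_j}(q)$ except with probability $O(\epsilon)$. Then (R1) and (R3) give
$$\mathbb E'[a'h]=-\sum_jM_j\theta_j+O\Big(\epsilon+\max_j|\theta_j|^2\Big).\tag{2}$$

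Let $(f,\lambda)$ be an optimal pair. Put $\lambda^0=\lambda_g^0(s)$ and $r=C(\epsilon+|s|^2)$, and suppose that $|\lambda-\lambda^0|>r$. Let $\mu$ be the point of the segment $[\lambda^0,\lambda]$ at distance $r$ from $\lambda^0$, and let $h$ follow $(s_j+g_j\mu)_j$.

Comparing margins gives $(h-f)\langle a',\lambda-\mu\rangle\ge0$ at every point. Since $f$ is fair and $\lambda-\mu$ is a positive multiple of $\mu-\lambda^0$, equation (2) yields
$$0\le\langle\mu-\lambda^0,\mathbb E'[a'h]\rangle=-(\mu-\lambda^0)^\top M_g(\mu-\lambda^0)+r\cdot O(\epsilon+|s|^2+r^2).$$
As $M_g\succeq M\succ0$, the right side is negative if $C$ is large and then $\epsilon,|s|$ are small. This contradiction proves the estimate.

**Uniqueness.** By the estimate and (R2), $f(q')=f_0(q)$ except with probability $O(\epsilon+|s|)$. By (R1), the rates of $f$ are below $1$ and $\mathbb E'[a'a'^\top f]\succ0$. Genericity now shows that the vectors of its coins span $\mathbb R^m$.

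Any other optimal multiplier $\tilde\lambda$ forms an optimal pair with the same $f$. Both margins vanish at each coin, so $\langle a'(q),\lambda-\tilde\lambda\rangle=0$ at each coin. Hence $\tilde\lambda=\lambda$. ∎

For $g=\mathbf 1$, program (1) is the program of Definition 6, because the term containing $\lambda^*$ vanishes on fair classifiers. So for small $\epsilon$ and $s$, the Fair BOC at $s$ has exactly $m$ coins, and their vectors form a basis. Let $N_j(s)$ be its number of coins in region $j$. Define maps $\Phi,\Psi$ near $0\in(\mathbb R^m)^J$ by
$$\Phi(s)_j=s_j+(1-g_j)\lambda_{\mathbf 1}(s),\qquad\Psi(s)_j=s_j-(1-g_j)\lambda_g(s).$$

**Lemma 2 (Coins as a Volume).** *For sufficiently small $\epsilon$ and $|s|$, we have $\Psi(\Phi(s))=\Phi(\Psi(s))=s$. For sufficiently small $\epsilon$ and $\sigma$, with $s$ uniform on $\sigma\mathcal K$,*
$$\mathbb E\prod_jg_j^{N_j(s)}=\frac{\operatorname{vol}\Phi(\sigma\mathcal K)}{\operatorname{vol}(\sigma\mathcal K)}.$$

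*Proof.* Both $\Phi(s)$ and $\Psi(s)$ have size $O(\epsilon+|s|)$, so Lemma 1 applies to them. With $\lambda=\lambda_{\mathbf 1}(s)$,
$$s_j+\lambda=\Phi(s)_j+g_j\lambda\quad\text{for all }j.$$
A fair classifier follows these thresholds, so uniqueness gives $\lambda_g(\Phi(s))=\lambda$. Hence $\Psi(\Phi(s))=s$. Likewise, with $\lambda=\lambda_g(s)$, the identity $s_j+g_j\lambda=\Psi(s)_j+\lambda$ gives $\Phi(\Psi(s))=s$.

Partition $\sigma\mathcal K$ into finitely many measurable pieces according to the coin set $R$ of the Fair BOC, and fix one piece. Let $V$ be the invertible matrix with rows $a'(q)^\top$ for $q\in R$. Let $\Pi_j$ be the diagonal $0/1$ matrix that selects the coins in region $j$. The margins vanish on $R$, so
$$V(\lambda^*+\lambda_{\mathbf 1}(s))+\sum_j\Pi_jVs_j=(u'(q))_{q\in R}.$$
Thus on this piece $\lambda_{\mathbf 1}$ is affine, with coefficient $-V^{-1}\Pi_jV$ on $s_j$. By the identity $\det(I+XY)=\det(I+YX)$ and $\sum_j\Pi_j=I$, the corresponding affine map $\Phi$ has determinant
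$$\det\Big(I-\sum_j(1-g_j)V^{-1}\Pi_jV\Big)=\det\Big(\sum_jg_j\Pi_j\Big)=\prod_jg_j^{N_j}.$$
Since $\Phi$ is injective, the images of the pieces are disjoint. Summing their volumes proves the formula. ∎

We can now prove the main result.

**Theorem 2 (Determinantal Law of the Coins).** *Let $\mathcal P$ be regular, and let $\mathcal P'$ be any generic $\epsilon$-shift of $\mathcal P$. If $s$ is uniform on $\sigma\mathcal K$, then the coin counts of the Fair BOC at $s$ on $\mathcal P'$ satisfy*
$$TV\big(\operatorname{Law}(N_1,\dots,N_J),\ \pi_{\mathcal P}\big)=O\Big(\frac\epsilon\sigma+\sigma\Big).$$
*In particular, $\sigma=\sqrt\epsilon$ gives error $O(\sqrt\epsilon)$.*

*Proof.* Put $\delta=C(\epsilon/\sigma+\sigma)$ for a large constant $C$. We may assume $\delta<1/2$, since otherwise the bound is trivial. Then $\epsilon\le\sigma$, and both are small enough for the lemmas.

**The linear maps.** Define $\Phi_0,\Psi_0$ like $\Phi,\Psi$, with $\lambda^0$ in place of $\lambda$. The vector $\lambda_g^0(s)$ is the unique solution of $\sum_jM_j(s_j+g_j\lambda)=0$. So the first paragraph of the proof of Lemma 2 also shows that $\Psi_0=\Phi_0^{-1}$. Moreover,
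$$\det\Phi_0=\det\Big(I-\sum_j(1-g_j)M^{-1}M_j\Big)=\frac{\det M_g}{\det M}.$$
The norms of $\Phi_0$ and $\Psi_0$ are bounded uniformly in $g\in[1,2]^J$.

**Comparing volumes.** If $x\in\sigma\mathcal K$, then Lemma 1 and the convexity of $\mathcal K$ give
$$\Phi_0^{-1}\Phi(x)=x+O(\epsilon+\sigma^2)\in(1+\delta)\sigma\mathcal K.$$
If $x\in(1-\delta)\sigma\mathcal K$, then $y=\Psi(\Phi_0x)=x+O(\epsilon+\sigma^2)$ lies in $\sigma\mathcal K$, and $\Phi(y)=\Phi_0x$. Therefore
$$\Phi_0\big((1-\delta)\sigma\mathcal K\big)\subseteq\Phi(\sigma\mathcal K)\subseteq\Phi_0\big((1+\delta)\sigma\mathcal K\big).$$
Taking volumes and applying Lemma 2,
$$(1-\delta)^{mJ}\,\frac{\det M_g}{\det M}\ \le\ \mathbb E\prod_jg_j^{N_j}\ \le\ (1+\delta)^{mJ}\,\frac{\det M_g}{\det M}.$$

**From generating functions to laws.** The two generating functions are polynomials of degree $m$ that differ by $O(\delta)$ on $[1,2]^J$. All norms on this finite-dimensional space of polynomials are equivalent. So their coefficients differ by $O(\delta)$ in $\ell_1$ norm. ∎

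### 3.3. Consequences for Protected Groups

In the *aware setting*, $Z$ is observed and takes finitely many values, which serve as the regions. The protected groups $G_1,\dots,G_m$ are sets of values of $Z$ and may overlap. We assume that $1,1_{G_1},\dots,1_{G_m}$ are linearly independent. Each group's rate must equal the rate of the whole population.

Let $w(\mathcal S)$ be $1$, $\mathcal S$ or $1-\mathcal S$ for DP, EO or PE, respectively. Put $W(G)=\mathbb E[w1_G]$ and $W=\mathbb Ew$. Then $a=w(\mathcal S)\,b_Z$, where
$$b_z=\left(\frac{1_{G_i}(z)}{W(G_i)}-\frac1W\right)_{i\le m}.$$
We assume that an optimal fair classifier on $\mathcal P$ uses score thresholds $\tau_z\in(0,1)$. We also assume that, given $Z=z$, the score has a positive Lipschitz density $\phi_z$ near $\tau_z$. By Claim 3 (Appendix A), $\mathcal P$ is then regular, with
$$M_z=c_zb_zb_z^\top,\qquad c_z\propto\mathcal P(z)\,\phi_z(\tau_z)\,w(\tau_z)^3 .$$
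Write $c(G)=\sum_{z\in G}c_z$.

**Corollary 1 (Who Gets the Coins).** *In the aware setting, Theorem 2 gives the following probabilities, up to an additive error $O(\epsilon/\sigma+\sigma)$.*

1. *The coins occupy an $m$-element set $B$ of regions with probability proportional to $\det\big((b_z)_{z\in B}\big)^2\prod_{z\in B}c_z$.*
2. *Let $G$ be a protected group. Put $p=W(G)/W$ and $\kappa=\frac{c(G)/p}{c(G^c)/(1-p)}$. Then $G$ has no coin with probability at most $\frac{p}{p+\kappa(1-p)}$.*
3. *Suppose that the score is independent of $Z$. Then the bound in part 2 is $\mathcal P(G)$. Let $\chi_z=(1_{G_i}(z))_i$, and let $\chi_Z$ have mean $\mu$ and covariance $\Sigma$. Region $z$ has a coin with probability*
$$\mathcal P(z)\,(\chi_z-\mu)^\top\Sigma^{-1}(\chi_z-\mu).$$

*Proof.* It suffices to compute under $\pi_{\mathcal P}$. Part 1 is the Cauchy–Binet formula.

For part 2, let $G=G_i$ and $H=\sum_{z\notin G}M_z$. Setting $g=0$ on $G$ and $g=1$ elsewhere shows that the probability is $\det H/\det M$. The eigenvalues of $M^{-1/2}HM^{-1/2}$ lie in $[0,1]$, so their product is at most the smallest one. That eigenvalue is at most
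$$\frac{H_{ii}}{M_{ii}}=\frac{p^2c(G^c)}{p^2c(G^c)+(1-p)^2c(G)}=\frac p{p+\kappa(1-p)}.$$

For part 3, the unconstrained BOC is fair, so every $\tau_z$ equals $1/2$. Hence $c_z$ and $W(\{z\})$ are both proportional to $\mathcal P(z)$, which gives $\kappa=1$ and $p=\mathcal P(G)$. Also, $b_z$ is a fixed invertible diagonal matrix times $\chi_z-\mu$. Since $N_z\le1$, the probability of a coin is $\operatorname{tr}(M^{-1}M_z)$, which is the stated expression. ∎

Hiding the attribute sends the coin to those whose features reveal it.

**Corollary 2 (Blind Classifiers).** *Consider blind DP for two groups $A,D$, with $\eta(x)=\Pr[D\mid x]$ not almost surely constant. Let the regions be intervals of $\eta$. Suppose that the score is independent of $\eta$ and has a positive Lipschitz density $\phi$ near $1/2$. Then, up to $O(\epsilon/\sigma+\sigma)$, the coin lies in region $j$ with probability*
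$$\frac{\mathbb E[(\eta-\mathbb E\eta)^21_j]}{\operatorname{Var}\eta}.$$

*Proof.* Here $a$ is a nonzero multiple of $\eta-\mathbb E\eta$. Take $\lambda^*=0$. Independence gives (R1). Conditioning on $\eta$ gives (R2), and gives (R3) with $M_j=\frac12\phi(\frac12)\mathbb E[a^21_j]$. Apply Theorem 2. ∎

## 4. Comparison with Previous Work

Our question comes from Anonymous (n.d.), which bounds the number of coins and proves that the optimal accuracy is robust. Blum et al. (2024) also use randomization to protect accuracy from malicious noise. Neither determines where the randomized points of the optimum lie. Long et al. (2023) and Cooper et al. (2024) study a different kind of arbitrariness, namely disagreement between retrained models.

The proof of Theorem 1 starts from the threshold characterization of Agarwal & Deshpande (2022). The averaged quantile function $Q$ is familiar from fair regression (Chzhen et al., 2020).

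The closest mathematical work concerns the observations that quantile regression fits exactly, which play the role of coins there. Squared determinants appear in the density expansions of Bassett & Koenker (1978) and Portnoy (2012, Section 6). Knight (2008) derives the limiting distribution of the covariates of these observations. The determinantal form is therefore known for that problem.

Those arguments use independent responses and local normal approximations, so every observation supplies fresh randomness. Theorem 2 instead lets an adversary choose the points, their masses, and through them the constraints. It uses only $mJ$ random numbers, however large the support, and its error bound is tight in the size of the shift. It does not imply the sampling results, which need no perturbation of the costs.

We also borrow three general ideas.

- Perturbing an adversarial instance is the smoothed analysis of Spielman & Teng (2004).
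- The stability of integrals of Jacobian determinants is classical in the calculus of variations (Ball, 1977).
- Li & Zhu (2008) show that the divergence of a quantile regression fit counts its exactly fitted points.

Lemma 2 obtains the joint law of the counts from a determinant, and we have not seen its change of variables elsewhere. For background on determinantal laws, see Lyons (2003).

## 5. Conclusion

The Fair BOC randomizes few points, but their location follows a law that burdens small groups and persists under adversarial shift. Several cases remain open. We have not optimized the dependence on $m$ and $J$, and we treat only binary decisions. Regularity fails when a positive mass of points has margin zero, as can happen for Equalized Odds with an observed attribute. The coins may then depend on the tie-breaking rule.

## Impact Statement

This work is theoretical. It suggests that audits of randomized classifiers should report how randomized decisions are distributed across groups, in addition to their number.

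## References

Agarwal, S. and Deshpande, A. On the power of randomization in fair classification and representation. *FAccT*, 2022.

Anonymous. Optimal fair learning robust to adversarial distribution shift. Manuscript submitted to ICML, n.d.

Ball, J. M. Convexity conditions and existence theorems in nonlinear elasticity. *Archive for Rational Mechanics and Analysis*, 63, 1977.

Bassett, G. and Koenker, R. Asymptotic theory of least absolute error regression. *Journal of the American Statistical Association*, 73, 1978.

Blum, A., Okoroafor, P., Saha, A., and Stangl, K. On the vulnerability of fairness constrained learning to malicious noise. *AISTATS*, 2024.

Chzhen, E., Denis, C., Hebiri, M., Oneto, L., and Pontil, M. Fair regression with Wasserstein barycenters. *NeurIPS*, 2020.

Cooper, A. F., et al. Arbitrariness and social prediction: The confounding role of variance in fair classification. *AAAI*, 2024.

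Creel, K. and Hellman, D. The algorithmic leviathan. *FAccT*, 2021.

Guillemin, V. and Pollack, A. *Differential Topology*. Prentice-Hall, 1974.

Hardt, M., Price, E., and Srebro, N. Equality of opportunity in supervised learning. *NeurIPS*, 2016.

Knight, K. Asymptotics of the regression quantile basic solution under misspecification. *Applications of Mathematics*, 53(3):223–234, 2008.

Li, Y. and Zhu, J. L1-norm quantile regression. *Journal of Computational and Graphical Statistics*, 17(1):163–185, 2008.

Long, C. X., Hsu, H., Alghamdi, W., and Calmon, F. P. Arbitrariness lies beyond the fairness-accuracy frontier. arXiv:2306.09425, 2023.

Lyons, R. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98, 2003.

Portnoy, S. Nearly root-n approximation for regression quantile processes. *Annals of Statistics*, 40(3):1714–1736, 2012.

Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms. *Journal of the ACM*, 51(3), 2004.

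## A. Missing Results from Sections 2 and 3

### A.1. Almost All Masses Are Generic

**Claim 1.** *Fix finitely many points and their profiles, with no $e_i^\pm$ identically zero. Almost every positive mass vector gives a generic distribution.*

*Proof.* We use parametric transversality (Guillemin & Pollack, 1974, Section 2.3): if $0$ is a regular value of a smooth map $F(p,x)$ on an open set, then it is a regular value of $F(p,\cdot)$ for almost every $p$.

Fix a coin set $R$ and the $0/1$ values of $f$ outside $R$. For positive unnormalized masses $p$ and $f_R\in(0,1)^R$, let $F(p,f_R)\in\mathbb R^m$ list the differences between the rates on $E_i^+$ and $E_i^-$. Restrict $F$ to the open set where all rates are below $1$ and $\{a(q):f(q)>0\}$ spans $\mathbb R^m$.

At a zero of $F$, put $T=\operatorname{diag}(t_1,\dots,t_m)$. Then
$$\frac{\partial F}{\partial p_q}=(f(q)I-T)\,a(q),\qquad\frac{\partial F}{\partial f(q)}=p_q\,a(q)\quad(q\in R).$$
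The span of these vectors contains $(I-T)a(q)$ whenever $f(q)>0$. Since $I-T$ is invertible, $0$ is a regular value of $F$.

So for almost every $p$, the derivative in $f_R$ alone is onto at every zero. This says that the vectors of the coins span $\mathbb R^m$. There are finitely many choices of $R$ and of the values outside it, and rescaling $p$ changes nothing. ∎

### A.2. Tightness of Theorem 2

**Claim 2.** *There is a regular $\mathcal P$ such that, for all sufficiently small $\sigma$ and all $0<\epsilon\le\sigma$, some generic $\epsilon$-shift has error $\Omega(\epsilon/\sigma)$ in Theorem 2.*

*Proof.* Take DP with $E_1^+=A$ and $E_1^-=D$, where each group has mass $1/2$ and uniform scores. By symmetry, $\pi_{\mathcal P}$ spares $A$ with probability $1/2$.

On a fair classifier of rate $t$, the perturbation subtracts $(s_A-s_D)t$ from the objective. So the Fair BOC at $s$ minimizes $\ell_\alpha$ with $\alpha=(1+s_A-s_D)/2$. This $\alpha$ has a density supported in an interval $I=[\frac12-C\sigma,\frac12+C\sigma]$.

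Put $\gamma=\epsilon/(2C\sigma)$. Stretch the scores of $A$ in $I$ about $1/2$ by the factor $1+\gamma$. Extend the stretch piecewise linearly to an increasing bijection of $[0,1]$. No score moves by more than $\epsilon/2$. Now discretize both groups finely, keeping their total masses, so that $Q_A$ and $Q_D$ have no common jump. The result is a generic $\epsilon$-shift.

By the proof of Theorem 1, $A$ is spared when $\alpha$ lies in a jump of $Q$ caused by $Q_A$. As the mesh tends to zero, these jumps fill a fraction tending to $(1+\gamma)/(2+\gamma)$ of every subinterval of $I$. Since $\alpha$ has a density, the probability that $A$ is spared tends to
$$\frac{1+\gamma}{2+\gamma}=\frac12+\Omega\Big(\frac\epsilon\sigma\Big).\qquad∎$$

### A.3. Regularity in the Aware Setting

**Claim 3.** *In the aware setting of Section 3.3, $\mathcal P$ is regular, with the stated matrices $M_z$.*

*Proof.* Let $v(\mathcal S)=(2\mathcal S-1)/w(\mathcal S)$. Its derivative $\dot v$ is $2$ for DP and $w^{-2}$ for EO and PE.

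Parametrize threshold classifiers by the accepted weights $y_z=\mathbb E[wf1_z]$. Fairness reads $\sum_zy_zb_z=0$, and the derivative of accuracy in $y_z$ at the optimum is $v(\tau_z)$. The optimum is interior, so $v(\tau_z)=\langle b_z,\lambda^*\rangle$ for some $\lambda^*$. Thus $f_0$ is the optimal threshold classifier.

Every region has positive accepted and rejected weight, and the $b_z$ span $\mathbb R^m$. This gives (R1).

In region $z$, the margin $\Delta_\theta$ is affine in the score. For small $\theta$, its slope is bounded away from zero and its root is near $\tau_z$. This gives (R2).

The root is $\tau_z+\langle b_z,\theta\rangle/\dot v(\tau_z)+O(|\theta|^2)$. Integrating the Lipschitz density gives (R3) with $M_z=c_zb_zb_z^\top$, where
$$c_z=\mathcal P(z)\,\phi_z(\tau_z)\,w(\tau_z)/\dot v(\tau_z)>0.\qquad∎$$

## B. Moving the Coins

**Theorem 3 (Relocation).** *In the aware setting, let $B$ be a set of $m$ regions whose vectors $b_z$ form a basis. Let $\mathcal P'$ be a generic $\epsilon$-shift with $\epsilon$ sufficiently small. Some fair classifier on $\mathcal P'$ has at most one coin in each region of $B$, has no other coins, and has accuracy within $O(\epsilon^2)$ of the Fair BOC.*

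*Proof.* Apply Lemma 1 with $s=0$ and $g=\mathbf 1$, and write $\lambda=\lambda_{\mathbf 1}(0)$. The Fair BOC $f$ uses score thresholds $\tau_z'=\tau_z+O(\epsilon)$.

Near $\tau_z$, the density $\phi_z$ is bounded above and below. By the coupling, a score interval of length $r$ there has $\mathcal P'$-mass $O(r+\epsilon)$ and weight at least $cr-O(\epsilon)$, for a constant $c>0$. In particular, each coin has mass $O(\epsilon)$.

Reject the coins outside $B$. This changes the accepted weights $y_z$ by $O(\epsilon)$. The matrix $(b_z')_{z\in B}$ has a bounded inverse, so changes of size $O(\epsilon)$ in the $y_z$ with $z\in B$ restore $\sum_zy_zb_z'=0$. By the lower bound on weight, each change can be made by moving the threshold by $O(\epsilon)$ and randomizing at most one point.

The resulting $\tilde f$ differs from $f$ only on points of total mass $O(\epsilon)$, all with margins $\Delta'_\lambda=O(\epsilon)$. Both classifiers are fair, so the loss in accuracy is
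$$\mathbb E'[u'(f-\tilde f)]=\mathbb E'[\Delta'_\lambda\,(f-\tilde f)]=O(\epsilon^2).\qquad∎$$

A random choice of classifier gives *equal exposure* if each group's expected number of coins is proportional to its mass. For two groups, choosing $B=\{z\}$ with probability $\mathcal P'(z)$ achieves this with one coin. With more groups, equal exposure can conflict with near-determinism.

**Claim 4 (The Price of Equal Exposure).** *Consider DP, EO or PE for $k$ disjoint observed groups on a generic distribution $\mathcal P$. Suppose that a random fair classifier, whose rate always lies in $(0,1)$, gives equal exposure. For any two distinct groups $z,z'$, its expected number of coins is at least $1/(\mathcal P(z)+\mathcal P(z'))$.*

*Proof.* A positive rate gives every group positive accepted weight, so Definition 3 applies and the vectors of the coins span $\mathbb R^{k-1}$. Vectors within one group are parallel, so at most one group has no coin. Hence $N_z+N_{z'}\ge1$ always. Equal exposure gives
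$$1\le\mathbb E[N_z+N_{z'}]=(\mathcal P(z)+\mathcal P(z'))\ \mathbb E\sum_jN_j.\qquad∎$$

For three groups of masses $1-2p$, $p$ and $p$, the Fair BOC uses at most two coins, while equal exposure requires at least $1/(2p)$ in expectation.
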